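# Exact Limits of Identification and Consistent Estimation in a Class of Potential Outcomes Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Navjeevan, Pinto, and Santos (2023) show that a causal parameter in a convex potential outcomes model is identified if and only if it lies in a weak closure of the range of a linear map $\Upsilon$. We strengthen their theorem in two directions. First, we drop its interior point and domination assumptions and prove that the width of the identified set is exactly twice a distance from the parameter to that range. For expectations in models that are closed in total variation, their approximating nets can be replaced by sequences converging in a seminorm. Second, we determine when identification leads to an estimator. For every closed convex model in a separable Banach space, with a known instrument design, we compute the smallest asymptotic error that an estimator can guarantee at each distribution, and we construct an estimator attaining it. Under support restrictions, a consistent estimator exists if and only if the parameter lies in the closure of the range of $\Upsilon$ in an explicit stronger topology. We exhibit a population share that is always identified, yet for which no estimator has a better asymptotic guarantee than the constant guess $1/2$. We exhibit another that is consistently estimable, but not by any sample average.

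**Keywords:** Potential outcomes, instrumental variables, identification, consistency, contamination.

## 1 Introduction

Identification arguments based on instruments usually end with a weighting formula, in which a causal parameter is written as the mean of a function of the observables (e.g., Abadie, 2003). Navjeevan, Pinto, and Santos (2023), henceforth NPS, explain why. They study models with convex restrictions on the distribution of potential outcomes and response types, and they let $\Upsilon$ send a function $\kappa$ of the observables to its conditional mean given the latent variables. Their Theorem 4.1 states that a linear parameter is identified exactly when it can be approximated by functions $\Upsilon(\kappa)$ in a weak topology $\tau$.

That theorem leaves two matters open. The first is its scope. It requires a dominating measure, and it requires that the restrictions be slack at some distribution that fits the data. It is also silent on how much is learned when identification fails. The second is its constructive content. The theorem produces a net, which may depend on the unknown distribution of the data. NPS point out the difference between nets and sequences, and their estimation results assume that a suitable sequence exists. Whether identification implies the existence of such a sequence, or of any consistent estimator, is not settled.

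Our first result addresses scope. In an arbitrary convex model, half the width of the identified set equals a least absolute deviations distance between the parameter and the range of $\Upsilon$. The theorem of NPS follows as the case of zero width under their additional assumptions. For bounded parameters in dominated models that are closed in total variation, identification is equivalent to approximation by one sequence in one seminorm, even if the restrictions bind.

Our second and principal result addresses constructive content. The map $\Upsilon$ assigns to every set of latent distributions a hull, and the hull of a single distribution is its identified set. From these hulls we define a number $\rho$. No estimator can guarantee an asymptotic error below $\rho/2$, even in probability and with no uniformity in the speed of convergence. A nonlinear function of sample averages guarantees $\rho/2$ almost surely. The condition $\rho=0$ is therefore necessary and sufficient for consistent estimation.

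Under support restrictions, $\rho$ has a simple form. It is the largest change in the parameter that can be caused by a vanishing contamination of the data, when the contaminating distribution is a limit of distributions allowed by the model. Identification, consistent estimation, and estimation by sample averages then correspond to three closures of the range of $\Upsilon$. Examples with a binary treatment and a countable instrument show that the three differ, and that the nets in the theorem of NPS cannot be replaced by $\tau$-convergent sequences.

The closest earlier work is NPS, whose numbering we take from the October 2023 version. Their Corollary 4.2 obtains sequences under boundedness conditions on densities. Goff (2024) characterizes identification when outcomes are unrestricted. Sharp bounds in related models are studied by Mogstad, Santos, and Torgovitsky (2018) and by Semenova, Khandamiryan, and Korobka (2026). Botosaru, Loh, and Muris (2026) and Li (2026) characterize closures of identified sets, and Larsson, Ramdas, and Ruf (2026) describe the inequalities implied by moment constraints as a weak closure. Our identification result, like much of this work, rests on standard convex duality.

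That identification need not imply stable estimation is well understood; see Maclaren and Nicholson (2019). Donoho and Liu (1991) and Juditsky and Nemirovski (2009) study uniform estimation of linear functionals over convex classes. Pointwise consistency is a weaker requirement, for which Le Cam and Schwartz (1960) give an abstract criterion. We borrow the idea of testing a countable list of closed hypotheses from Cover (1973) and Dembo and Peres (1994). The form of $\rho$ is modeled on Baire's characterization of limits of continuous functions and its quantitative version in Angosto, Cascales, and Namioka (2009). Contamination neighborhoods are due to Huber (1964). Our criterion for sample averages adapts Banach's (1932) theory of weak\* sequential closures, and our examples are in the spirit of Mazurkiewicz (1930). Ostrovskii (2001) surveys that theory and its use in regularizing inverse problems. To our knowledge, the exact error $\rho/2$ for convex models, its contamination formula, and the resulting closure criterion are new.

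Section 2 describes the model, Section 3 treats identification, and Section 4 treats estimation. Section 5 concludes, and the Appendix contains the proofs.

## 2 The Model

A unit has potential outcomes $Y^*=(Y^*(t))_{t\in\mathbf T}$ for a finite set of treatments $\mathbf T$, covariates $X$, and a type $T^*$ that maps values of an instrument $Z$ into $\mathbf T$. Write $U\equiv(Y^*,T^*,X)$. We observe $W\equiv(Y,T,Z,X)$, where $T=T^*(Z)$ and $Y=Y^*(T)$, and we take $W$ to be a measurable function of $(U,Z)$. The *design* is a fixed version $P_{Z|X}$ of the conditional distribution of $Z$ given $X$.

**Assumption 2.1.** *(i) $U$ and $Z$ are independent given $X$; (ii) the distribution of $U$ belongs to a convex set $\mathcal C$; (iii) the parameter $Q\mapsto\lambda_Q$ is a real affine function on $\mathcal C$.*

Each $Q\in\mathcal C$ combines with the design to produce a distribution $P_Q$ for $W$, and we set $\mathcal P\equiv\{P_Q:Q\in\mathcal C\}$. For $\kappa$ in the set $\mathcal K$ of bounded measurable functions of $W$, the map introduced by NPS is

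$$\Upsilon(\kappa)\equiv\sum_{t\in\mathbf T}\int\kappa(Y^*(t),t,z,X)\,1\{T^*(z)=t\}\,P_{Z|X}(dz|X).$$

It satisfies $E_Q[\Upsilon(\kappa)]=E_{P_Q}[\kappa]$. We regard its range as a vector space of functions on $\mathcal C$,

$$\mathcal R\equiv\{Q\mapsto E_Q[\Upsilon(\kappa)]:\kappa\in\mathcal K\},$$

which contains the constants. The next assumption is used only for estimation.

**Assumption 2.2.** *(i) $\mathcal C$ is a closed subset of a separable Banach space of finite signed measures, whose norm is at least as strong as total variation; (ii) $\lambda$ is continuous on $\mathcal C$.*

Under this assumption, open and closed subsets of $\mathcal C$ refer to the Banach norm. Closures of sets of measures for $W$ are always taken in total variation.

**Remark 2.1.** NPS require the distribution of $(U,Z)$ to have a density with respect to a separable probability measure $\mu$. The density must lie in a closed convex subset $\mathcal Q$ of a Banach space $\mathbf Q$ that embeds continuously in $L^1(\mu)$. Their parameter is $\lambda_Q=\lim_jE_Q[\ell_j]$. To obtain Assumption 2.1, let $\mathcal C$ consist of those $Q$ for which $Q\otimes P_{Z|X}$ meets these requirements, every $\ell_j$ is integrable, and the limit exists in $\mathbf R$. Assumption 2.2 also holds if $\mathbf Q$ is separable and $\int\ell_jq\,d\mu$ exists and converges for every $q\in\mathbf Q$. Continuity of $\lambda$ then follows from the closed graph and uniform boundedness theorems. ∎

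### 2.1 Examples

The first example has binding restrictions. The other two will separate identification from estimation.

**Example 2.1.** There is no instrument, and $Y^*(0)$, $Y^*(1)$, and $T^*$ are binary. The parameter is the average treatment effect, and the model imposes

$$E_Q[Y^*(1)-Y^*(0)]\ge0,\qquad E_Q[Y^*(t)(2T^*-1)]\ge0\quad\text{for }t=0,1. \tag{1}$$

When half of the population is treated, these are mean versions of the monotone response and monotone selection assumptions in Manski and Pepper (2000). ∎

**Example 2.2.** Treatment is binary, and there are no outcomes or covariates. The instrument gives positive probability to every point of $\mathbf Z=\{(k,m):k\ge1,m\ge0\}$, which we think of as a list of possible offers. We identify a type with the set of offers it accepts. With $B_k\equiv\{(k,1),\dots,(k,k)\}$, the permitted types are the empty set, the singletons contained in some $B_k$, and

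$$A_{km}\equiv B_k\cup\{(k,m)\},\qquad m>k.$$

The model contains all distributions over these types. The parameter is the share of units that accept exactly one offer. ∎

**Example 2.3.** Keep everything in Example 2.2, except that for $m>k$

$$A_{km}\equiv\begin{cases}\{(k,0),(k,m)\}&\text{if }m\text{ is odd},\\ \{(k,0),(k,m)\}\cup B_k&\text{if }m\text{ is even}.\end{cases}$$

The offer $(k,0)$ now reveals the total share of the types $A_{km}$, $m>k$. ∎

## 3 Identification

Fix $P\in\mathcal P$. The identified set for the latent distribution, and the width of the identified set for the parameter, are

$$\Theta_0\equiv\{Q\in\mathcal C:P_Q=P\},\qquad w(P)\equiv\sup_{Q,Q'\in\Theta_0}|\lambda_Q-\lambda_{Q'}|\in[0,\infty].$$

The parameter is *identified at $P$* if $w(P)=0$.

### 3.1 Main Result

A *decomposition* $\pi$ of $Q$ is a finite representation $Q=\sum_ia_iQ_i$ with weights $a_i>0$ and components $Q_i\in\mathcal C$. For an affine function $L$ on $\mathcal C$, define

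$$\|L\|_\pi\equiv\sum_ia_i|L(Q_i)|,\qquad \|L\|_Q\equiv\sup\{\|L\|_\pi:\pi\text{ is a decomposition of }Q\}.$$

If $L$ is the expectation of $f$ and the model restricts only the support of $U$, then $\|L\|_Q=E_Q[|f|]$. Further restrictions leave fewer decompositions and so reduce the seminorm. Let $\Pi_0$ collect all decompositions of members of $\Theta_0$, and let $\tau_P$ be the topology generated by the seminorms $\|\cdot\|_\pi$ for $\pi\in\Pi_0$.

**Theorem 3.1.** *Let Assumption 2.1 hold.*

*(i) The width satisfies*

$$w(P)=2\sup_{\pi\in\Pi_0}\inf_{L\in\mathcal R}\|\lambda-L\|_\pi.$$

*In particular, $\lambda$ is identified at $P$ if and only if it belongs to the $\tau_P$-closure of $\mathcal R$.*

*(ii) Suppose $\lambda_Q=E_Q[\ell]$, and $\mathcal C$ consists of the distributions that integrate $\ell$ and belong to a convex set closed in total variation. Then*

$$w(P)=2\sup_{Q\in\Theta_0}\inf_{L\in\mathcal R}\|\lambda-L\|_Q.$$

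*(iii) Suppose $\mathcal C$ is closed and separable in total variation. Then there is a $\bar Q\in\Theta_0$ such that, for every bounded $\ell$, the parameter $\lambda_Q=E_Q[\ell]$ is identified at $P$ if and only if $\|\lambda-L_j\|_{\bar Q}\to0$ for some sequence $L_j(Q)=E_Q[\Upsilon(\kappa_j)]$ in $\mathcal R$. Its value is then $\lim_jE_P[\kappa_j]$.*

No part of the theorem needs an interior point, and parts (i) and (ii) need no dominating measure.

For comparison, consider the setting of Remark 2.1. NPS let $\mathcal S_Q$ be the set of bounded functions $s$ of $U$ such that $\lim_jE_Q[s\ell_j]$ exists in $\mathbf R$ and $s$ times the density of $Q\otimes P_{Z|X}$ lies in $\mathbf Q$. A net $\Upsilon(\kappa_\alpha)$ converges to the parameter in their topology $\tau$ when

$$E_Q[s\,\Upsilon(\kappa_\alpha)]\to\lim_jE_Q[s\ell_j]\quad\text{for all }Q\in\Theta_0,\ s\in\mathcal S_Q. \tag{2}$$

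Their Assumption 4.1(iii) requires that some member of $\Theta_0$ have its density in the interior of $\mathcal Q$. Their Theorem 4.1 says that identification is then equivalent to (2) for some net $\{\kappa_\alpha\}\subseteq L^1(P)$.

**Corollary 3.1.** *Under the assumptions of Theorem 4.1 of NPS, every net in $\mathcal R$ that converges to $\lambda$ in $\tau_P$ satisfies (2). Consequently, Theorem 3.1(i) implies their theorem.*

### 3.2 Examples Revisited

**Example 2.1 (cont.)** Let $(Y,T)$ be uniform on $\{0,1\}^2$. The three integrands in (1) sum to $2Y(2T-1)$, which has mean zero. All three inequalities therefore bind on $\Theta_0$, and the average treatment effect is identified as zero.

Take $\mu$ uniform on $\{0,1\}^3$ and $\mathbf Q=L^1(\mu)$. Since $\mu\in\Theta_0$, condition (2) would force $Y^*(1)-Y^*(0)$ to be a function of $(Y,T)$, which it is not. Thus the criterion of NPS can fail without its interior point assumption. In contrast, the inequalities bind at every component of every $\pi\in\Pi_0$. Hence $\|\lambda\|_Q=0$ for all $Q\in\Theta_0$, and Theorem 3.1 detects identification. ∎

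## 4 Estimation

The functions $\kappa_j$ in Theorem 3.1 depend on $P$, so they do not yet define an estimator. We now suppose that $W_1,W_2,\dots$ are i.i.d. from $P_Q$ for an unknown $Q\in\mathcal C$. The model, the map $\lambda$, and the design are known. Remark 4.1 relaxes the last requirement for discrete $(Z,X)$. An estimator $\hat\lambda_n$ is any measurable, possibly randomized, function of the first $n$ observations.

### 4.1 Main Result

The *hull* of a nonempty set $V\subseteq\mathcal C$ consists of the distributions that no moment of the observables separates from $V$:

$$\widehat V\equiv\Big\{Q'\in\mathcal C:E_{Q'}[\Upsilon(\kappa)]\le\sup_{Q\in V}E_Q[\Upsilon(\kappa)]\text{ for all }\kappa\in\mathcal K\Big\}.$$

Define

$$r(V)\equiv\sup_{Q\in V,\ Q'\in\widehat V}|\lambda_{Q'}-\lambda_Q|,\qquad \rho\equiv\sup_F\,\inf_V\,r(V), \tag{3}$$

where $F$ ranges over the nonempty closed subsets of $\mathcal C$, and $V$ over the nonempty relatively open subsets of $F$. Both $\widehat V$ and $r(V)$ increase with $V$.

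The hull of $\{Q\}$ is the identified set at $P_Q$. Restricting $F$ to singletons in (3) therefore gives $\sup_{P\in\mathcal P}w(P)$, the quantity governed by Theorem 3.1. The next theorem shows that allowing all closed sets accounts exactly for having a sample in place of $P$.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold.*

*(i) For every sequence of estimators and every $0\le e<\rho/2$, there is a $Q\in\mathcal C$ such that*

$$\limsup_{n\to\infty}P_Q^n(|\hat\lambda_n-\lambda_Q|>e)\ge\tfrac12.$$

*(ii) If $\rho<\infty$, there are estimators, each a function of finitely many sample averages, such that for every $Q\in\mathcal C$*

$$\limsup_{n\to\infty}|\hat\lambda_n-\lambda_Q|\le\rho/2\quad\text{almost surely}.$$

The distribution in part (i) does not change with $n$, so the obstruction is not a failure of uniformity. The estimator in part (ii) is built in three steps. The proof shows that the choices in the first two are possible.

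**Step 1.** For each integer $k\ge1$, cover $\mathcal C$ by countably many nonempty sets $V$ such that $r(V)\le\rho+1/k$ and $\lambda$ varies by at most $1/k$ on $V$. List the sets from all these covers as $V_1,V_2,\dots$. Put $\epsilon_i=1/k$ if $V_i$ comes from the $k$th cover. Pick $Q_i\in V_i$, and let $I_i$ be the closed interval with center $\lambda_{Q_i}$ and radius $\rho/2+\epsilon_i$.

**Step 2.** Choose functions $\kappa_{im}$ with $|\kappa_{im}|\le1$ such that

$$\widehat V_i=\{Q\in\mathcal C:E_{P_Q}[\kappa_{im}]\le0\text{ for all }m\ge1\}.$$

Retain an index $i\le n$ if the sample averages of $\kappa_{i1},\dots,\kappa_{in}$ are all at most $n^{-1/3}$.

**Step 3.** Start at zero and go through the retained indices from largest to smallest. At index $i$, move to the nearest point of $I_i$. The final value is $\hat\lambda_n$.

**Corollary 4.1.** *Under Assumptions 2.1 and 2.2, an estimator that is consistent at every $Q\in\mathcal C$ exists if and only if $\rho=0$. It can then be chosen strongly consistent. If the Banach space is reflexive, then $\rho=\sup_{P\in\mathcal P}w(P)$.*

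Thus identification at every $P$ does imply consistent estimability when the Banach space is $L^p(\mu)$ with $1<p<\infty$. We will see that the implication fails for $p=1$.

**Remark 4.1.** Part (i) remains valid when the design is unknown. Part (ii) extends to an unknown design if $(Z,X)$ takes countably many values and the design has the same support as a known reference design, at which we compute $\rho$. Take covariate values from the odd-numbered observations, and draw an instrument value for each from the reference design. Complete each pair with $(Y,T)$ from the first unused even-numbered observation in the same $(Z,X)$ cell. The distribution of $(Y,T)$ given $(Z,X)$ does not depend on the design, so this produces an i.i.d. sequence from the reference design. The length of the initial segment available at sample size $n$ diverges almost surely, and part (ii) applies to that segment. ∎

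### 4.2 Special Case: Support Restrictions

Monotonicity conditions and their relatives restrict only the support of the latent variables. In the notation of NPS, such models have $\mathcal Q=\mathbf Q=L^1(\mu)$.

**Assumption 4.1.** *(i) $\mathcal C$ is the set of all distributions for $U$ that are absolutely continuous with respect to a separable probability measure $\mu$; (ii) $\lambda_Q=E_Q[\ell]$ for a bounded $\ell$.*

Assumption 2.2 then holds with the $L^1(\mu)$ norm. Let $\overline{\mathcal P}$ be the closure of $\mathcal P$, and for $\delta\in[0,1]$ define

$$\omega_Q(\delta)\equiv\sup\big\{|\lambda_{Q'}-\lambda_Q|:Q'\in\mathcal C,\ P_{Q'}\in(1-\delta)P_Q+\delta\overline{\mathcal P}\big\}.$$

This function is nondecreasing, and identification at $P_Q$ means $\omega_Q(0)=0$.

Call $\{Q_j\}_{j\ge0}\subseteq\mathcal C$ a *contamination sequence* if $P_{Q_j}\in(1-\delta_j)P_{Q_0}+\delta_j\overline{\mathcal P}$ for some $\delta_j\to0$. Let $\tau_c$ be the topology of uniform convergence on contamination sequences. It depends on neither the parameter nor the true distribution.

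**Theorem 4.2.** *Under Assumptions 2.1 and 4.1,*

$$\rho=\sup_{Q\in\mathcal C}\lim_{\delta\downarrow0}\omega_Q(\delta).$$

*Moreover, the following are equivalent:*

*(i) Some estimator is consistent at every $Q\in\mathcal C$.*

*(ii) $\lim_{\delta\downarrow0}\omega_Q(\delta)=0$ for every $Q\in\mathcal C$.*

*(iii) $\lambda$ belongs to the $\tau_c$-closure of $\mathcal R$.*

The equivalence of (i) and (iii) has the same form as the theorem of NPS, with consistent estimability in place of identification. Estimation by a plain sample average requires more. The relevant modulus allows both distributions to be contaminated:

$$\Omega(\delta)\equiv\sup\big\{|\lambda_Q-\lambda_{Q'}|:Q,Q'\in\mathcal C,\ P_Q-P_{Q'}\in\delta\,\overline{(\mathcal P-\mathcal P)}\big\}.$$

**Theorem 4.3.** *Under Assumptions 2.1 and 4.1, the following are equivalent:*

*(i) There are measurable real functions $\kappa_n$ such that $n^{-1}\sum_{i\le n}\kappa_n(W_i)$ is consistent at every $Q\in\mathcal C$.*

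*(ii) Some sequence in $\mathcal R$ converges to $\lambda$ pointwise on $\mathcal C$.*

*(iii) $\sup_{\delta>0}\Omega(\delta)/\delta<\infty$.*

*(iv) There are $\kappa_j\in\mathcal K$ such that $\{\Upsilon(\kappa_j)\}$ is bounded in $L^\infty(\mu)$ and converges to $\ell$ almost surely under $\mu$.*

Every finite subset of $\mathcal C$ is the set of components of some decomposition. By Theorem 3.1(i), identification at every $P$ is therefore equivalent to membership in the pointwise closure of $\mathcal R$. The three criteria compare as follows.

| Property of $\lambda$ | Approximation from $\mathcal R$ | Modulus |
|---|---|---|
| Identified at every $P$ | Pointwise, by a net | $\omega_Q(0)=0$ for all $Q$ |
| Consistently estimable | In $\tau_c$ | $\omega_Q(\delta)\to0$ for all $Q$ |
| Estimable by sample averages | Pointwise, by a sequence | $\Omega(\delta)=O(\delta)$ |

**Remark 4.2.** Suppose $U$ takes values in a compact metric space, $W$ takes values in a metric space, and $\Upsilon$ maps bounded continuous functions to continuous functions. Suppose also that the mean of a bounded Borel $\ell$ is everywhere identified in the model of all Borel distributions for $U$. By weak compactness, each element of $\overline{\mathcal P-\mathcal P}$ equals $P_A-P_B$ for Borel distributions $A$ and $B$. The equality $P_Q+\delta P_B=P_{Q'}+\delta P_A$ then gives $\Omega(\delta)\le2\delta\sup|\ell|$. Sample averages therefore suffice for every $\mu$, with no bound on the density. One instance is the model $T^*(z)=1\{z\ge\xi\}$, with $Z$ uniform on $[0,1]$ and $\ell$ any bounded Borel function of $\xi\in[0,1]$. ∎

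#### 4.2.1 Examples Revisited

The remaining examples show that each row of the table is strictly stronger than the one above it.

**Proposition 4.1.** *(i) In Example 2.2, $\lambda$ is identified at every $P$, and $\rho=1$.*

*(ii) In Example 2.3, $\lambda$ has a strongly consistent estimator, but no sequence of sample averages is consistent at every $Q$.*

*(iii) Enlarge Example 2.2 by adding the complement $A^c$ of each type $A$. Set $\ell(A)=1\{|A|=1\}$ and $\ell(A^c)=-\ell(A)$. The assumptions of Theorem 4.1 of NPS hold with $\mathcal Q=\mathbf Q=L^1(\mu)$, and $E_Q[\ell]$ is identified at every $P$. If never-takers and always-takers both have positive probability, then no sequence $\{\kappa_j\}\subseteq L^1(P)$ satisfies (2).*

In part (i), the parameter lies in $[0,1]$, so the constant $1/2$ already attains the optimal error $\rho/2$. Knowledge of $P$ reveals the parameter exactly, yet sampling does not improve the asymptotic guarantee at all. Part (iii) shows that the existence of a $\tau$-convergent sequence, which NPS impose in their Assumption 5.1(ii), does not follow from identification.

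## 5 Conclusion

The map $\Upsilon$ determines the exact width of the identified set in any convex model. In closed separable models, it also determines the exact asymptotic error of the best estimator, which can be as large as possible even when the width is zero. Our positive estimation results require a known design or discrete $(Z,X)$. We have not determined the optimal error when the design is unknown and $(Z,X)$ is continuously distributed.

## Appendix

### A.1 Proofs for Section 3

**Proof of Theorem 3.1.** *Part (i).* Let $Q_1,Q_2\in\Theta_0$, and let $\pi$ give each weight $1/2$. Every $L\in\mathcal R$ has $L(Q_1)=L(Q_2)$, so $2\|\lambda-L\|_\pi\ge|\lambda_{Q_1}-\lambda_{Q_2}|$. The right side of the claimed identity is thus at least $w(P)$.

For the reverse inequality, fix $\pi=\{(a_i,Q_i)\}\in\Pi_0$. Duality for the distance to a subspace in a finite-dimensional weighted $\ell^1$ space gives

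$$\inf_{L\in\mathcal R}\|\lambda-L\|_\pi=\max\Big\{\sum_ia_is_i\lambda_{Q_i}:|s_i|\le1,\ \sum_ia_is_iP_{Q_i}=0\Big\}.$$

Any feasible $s$ has $\sum_ia_is_i=0$. Hence $Q^\pm\equiv\sum_ia_i(1\pm s_i)Q_i$ belong to $\mathcal C$, and both induce $P$. The objective equals $(\lambda_{Q^+}-\lambda_{Q^-})/2\le w(P)/2$, which proves the identity.

Pooling finitely many members of $\Pi_0$ with equal weights gives another member, whose seminorm is the average of theirs. So $\lambda$ is in the $\tau_P$-closure of $\mathcal R$ exactly when all the infima vanish.

*Part (ii).* Fix $Q\in\Theta_0$. Let $\Gamma\equiv\{cQ':c\ge0,Q'\in\mathcal C\}$ and

$$S\equiv\{s\in L^\infty(Q):(1+s)Q\in\Gamma,\ (1-s)Q\in\Gamma\}.$$

This set is convex, contains zero, and lies in the unit ball. It is closed in $L^1(Q)$. Indeed, if $s_k\in S$ converges to $s$, then each measure $(1\pm s)Q$ is a total variation limit of $(1\pm s_k)Q$. It is therefore a nonnegative multiple of a member of the given closed set, and it integrates $\ell$ because it is at most $2Q$. Being convex, $S$ is weakly closed in $L^1(Q)$, and hence weak\* compact in $L^\infty(Q)$.

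If $L$ is the expectation of $f\in L^1(Q)$, then

$$\|L\|_Q=\sup_{s\in S}E_Q[sf]. \tag{A.1}$$

To see this, take a decomposition and group its terms by the sign of $L(Q_i)$. This writes $Q=M^++M^-$ with $M^\pm\in\Gamma$, and $s=d(M^+-M^-)/dQ$ belongs to $S$ and satisfies $E_Q[sf]=\|L\|_\pi$. Conversely, for $s\in S$, the nonzero measures among $(1\pm s)Q/2$ form a decomposition with $\|L\|_\pi\ge E_Q[sf]$.

We now use the minimax theorem of Sion (1958). It permits interchanging the supremum and infimum of a separately continuous, separately affine function on a product of convex sets, one of which is compact. With (A.1), it yields

$$\inf_{L\in\mathcal R}\|\lambda-L\|_Q=\sup\{E_Q[s\ell]:s\in S,\ E_Q[s\Upsilon(\kappa)]=0\text{ for all }\kappa\in\mathcal K\}.$$

For a feasible $s$, both measures $(1\pm s)Q$ belong to $\Theta_0$, so $E_Q[s\ell]\le w(P)/2$. The opposite inequality follows from part (i), since $\|\cdot\|_Q\ge\|\cdot\|_\pi$ for every decomposition $\pi$ of $Q$.

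*Part (iii).* As in the proof of Lemma 4.1 of NPS, take a dense sequence $\{Q_i\}$ in $\Theta_0$ and mix it, setting $\bar Q\equiv\sum_{i\ge1}2^{-i}Q_i$. The set $\Theta_0$ is closed and convex, so it contains $\bar Q$. If $\lambda$ is identified, part (ii) supplies the required sequence.

Conversely, $\bar Q$ has a decomposition in which $Q_i$ has weight $2^{-i}$. Therefore

$$|\lambda_{Q_i}-E_P[\kappa_j]|\le2^i\|\lambda-L_j\|_{\bar Q}\to0.$$

Thus $\lambda$ equals $\lim_jE_P[\kappa_j]$ on a dense subset of $\Theta_0$. Since $\ell$ is bounded, the same holds on all of $\Theta_0$. ∎

**Proof of Corollary 3.1.** Fix $Q\in\Theta_0$ and $s\in\mathcal S_Q$. Let $Q^\circ\in\Theta_0$ have its density in the interior of $\mathcal Q$. Then $Q^a\equiv(Q+Q^\circ)/2$ has the same property. Put $\nu\equiv(s-E_Q[s])Q$.

For small $\eta>0$, the measures $Q^a\pm\eta\nu$ are probabilities, because $s$ is bounded and $Q^a\ge Q/2$. Their densities lie in $\mathcal Q$, and $\lambda$ is defined at both, because $s\in\mathcal S_Q$. They are therefore the components of a decomposition of $Q^a$. Moreover,

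$$sQ=E_Q[s]\,Q+\frac{(Q^a+\eta\nu)-(Q^a-\eta\nu)}{2\eta}.$$

Convergence in $\tau_P$ implies convergence at the three distributions on the right. Taking this linear combination gives (2).

By Theorem 3.1(i), identification thus implies (2) for some net. Conversely, (2) with $s=1$ gives $\lambda_Q=\lim_\alpha E_P[\kappa_\alpha]$ for all $Q\in\Theta_0$. ∎

### A.2 Proofs for Section 4

Under Assumption 2.2, $\mathcal P$ is separable in total variation, and is therefore dominated by a countable mixture of its members. The Hahn–Banach theorem in the corresponding $L^1$ space gives, for $Q'\in\mathcal C$,

$$Q'\in\widehat V\iff P_{Q'}\text{ lies in the closed convex hull of }\{P_Q:Q\in V\}. \tag{A.2}$$

**Proof of Theorem 4.1.** *Part (i).* Choose $\eta>0$ and a nonempty closed $F$ such that $r(V)>2e+\eta$ for every nonempty relatively open $V\subseteq F$. By continuity of $\lambda$, there are a bounded, nonempty, relatively open $G\subseteq F$ and a number $a$ with $a-\eta\le\lambda\le a$ on $G$. For every nonempty open $V\subseteq G$, the hull $\widehat V$ then meets $\{\lambda>a+2e\}$ or $\{\lambda<a-\eta-2e\}$.

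If the first alternative fails for some $V_0$, it fails for all subsets of $V_0$, so the second holds for all its nonempty open subsets. In that case, replace $G$ by $V_0$, $a$ by $\eta-a$, and $(\lambda,\hat\lambda_n)$ by $(-\lambda,-\hat\lambda_n)$. We may therefore assume that

$$\lambda\le a\text{ on }G,\qquad \widehat V\cap\{\lambda>a+2e\}\ne\emptyset\ \text{ for every nonempty open }V\subseteq G. \tag{A.3}$$

The space $G$ is Polish. So is the space $\mathcal M$ of Borel probability measures on $G$ with the weak topology (Kechris, 1995, Theorem 17.23). For $\gamma\in\mathcal M$, the Bochner integral $Q_\gamma\equiv\int Q\,d\gamma(Q)$ exists and lies in the closed convex hull of $G$. Hence $Q_\gamma\in\mathcal C$ and $\lambda_{Q_\gamma}\le a$.

Let $\phi_n$ be the probability that $\hat\lambda_n>a+e$ given the sample, and put $\beta_n(Q)\equiv\int\phi_n\,dP_Q^n$. Then

$$\beta_n(Q_\gamma)=\int\Big(\int\phi_n\,d(P_{Q_1}\otimes\cdots\otimes P_{Q_n})\Big)\,d\gamma^n(Q_1,\dots,Q_n).$$

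The inner integral is bounded and continuous on $G^n$, so $\gamma\mapsto\beta_n(Q_\gamma)$ is continuous.

Suppose the conclusion of part (i) fails for every $Q$. Since $\lambda_{Q_\gamma}\le a$, the closed sets

$$\mathcal M_N\equiv\{\gamma\in\mathcal M:\beta_n(Q_\gamma)\le\tfrac12\text{ for all }n\ge N\}$$

cover $\mathcal M$. By the Baire category theorem, some $\mathcal M_N$ has nonempty interior. That interior contains a finitely supported measure, with weights $a_i$ on points $Q_i\in G$. Let $V_i$ be the open ball in $G$ with center $Q_i$ and radius $\delta$. If each $\gamma_i\in\mathcal M$ is concentrated on $V_i$, then $\sum_ia_i\gamma_i$ is within Prokhorov distance $\delta$ of the finitely supported measure. For small $\delta$, all such mixtures therefore belong to $\mathcal M_N$.

By (A.3), choose $Q_i'\in\widehat V_i$ with $\lambda_{Q_i'}>a+2e$. The distribution $Q'\equiv\sum_ia_iQ_i'$ belongs to $\mathcal C$ and has $\lambda_{Q'}>a+2e$. By (A.2), $P_{Q'}$ is a total variation limit of distributions $P_{Q_\gamma}$ with $\gamma\in\mathcal M_N$. For each fixed $n\ge N$, passing to this limit gives $\beta_n(Q')\le1/2$. Consequently,

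$$P_{Q'}^n(|\hat\lambda_n-\lambda_{Q'}|>e)\ge P_{Q'}^n(\hat\lambda_n\le a+e)\ge\tfrac12\quad\text{for all }n\ge N,$$

which is a contradiction.

*Part (ii).* We first justify Step 1. Fix $k$, and call a subset of $\mathcal C$ *small* if it is covered by countably many sets $V$ with $r(V)\le\rho+1/k$. The union $O$ of all small open sets is small, by the Lindelöf property. Suppose $F\equiv\mathcal C\setminus O$ is nonempty. By (3), some open $O'$ meets $F$ and has $r(F\cap O')\le\rho+1/k$. Then $O'\subseteq O\cup(F\cap O')$ is small, so $O'\subseteq O$, which is impossible. Hence $\mathcal C$ is small. Intersecting the covering sets with the sets $\{j/k\le\lambda<(j+1)/k\}$ gives the required cover.

For Step 2, note that $\mathcal C\setminus\widehat V_i$ is the union of the open sets $\{Q:E_{P_Q}[\kappa]>0\}$, taken over all $\kappa$ with $|\kappa|\le1$ and $\sup_{Q\in V_i}E_{P_Q}[\kappa]\le0$. Countably many of these sets have the same union, and they provide the $\kappa_{im}$.

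Now fix the true $Q$. If $Q\in\widehat V_i$, Hoeffding's inequality shows that $i$ is discarded at sample size $n\ge i$ with probability at most $n\exp(-n^{1/3}/2)$. These probabilities are summable. If $Q\notin\widehat V_i$, some $\kappa_{im}$ has a positive mean, and the strong law applies to it. So, with probability one, every index $i$ is eventually always retained if $Q\in\widehat V_i$, and eventually always discarded otherwise.

Work on this event. Fix $k$, and let $J$ be the closed interval with center $\lambda_Q$ and radius $\rho/2+2/k$. Choose $i^*$ from the $k$th cover with $Q\in V_{i^*}$. Then $I_{i^*}\subseteq J$. For large $n$, the index $i^*$ is retained, so the current value in Step 3 lies in $J$ just after $i^*$ is processed.

For large $n$, every retained $i<i^*$ also has $Q\in\widehat V_i$. This gives $|\lambda_Q-\lambda_{Q_i}|\le\rho+\epsilon_i$, so $I_i$ meets $J$. The projection of a point $x\in J$ onto $I_i$ lies between $x$ and any point of $I_i\cap J$, and therefore stays in $J$. Thus $\hat\lambda_n\in J$ for all large $n$. Since $k$ was arbitrary, part (ii) follows. ∎

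**Proof of Corollary 4.1.** The first two claims are immediate from Theorem 4.1. Taking $F$ to be a singleton in (3) shows that $\rho\ge\sup_Pw(P)$.

Suppose the space is reflexive. Given $F$, choose $Q\in F$, and let $B$ be a closed ball in $\mathcal C$ centered at $Q$. The set $B$ is convex and weakly compact, so its image in $\mathcal P$ is convex and closed. By (A.2), each member of $\widehat B$ induces the same distribution of $W$ as some member of $B$. Hence $r(B)$ is at most $\sup_Pw(P)$ plus the oscillation of $\lambda$ on $B$. The ball contains a nonempty relatively open subset of $F$, and the oscillation vanishes with its radius. ∎

In the next two proofs, $\|\cdot\|_p$ is the norm of $L^p(\mu)$ and lowercase $q$ denotes the density of $Q$. For $h\in L^1(\mu)$, we define the signed measure $P_h$ by $\int\kappa\,dP_h=\int\Upsilon(\kappa)h\,d\mu$.

**Proof of Theorem 4.2.** *Lower bound on $\rho$.* Fix $Q\in\mathcal C$ and $\eta\in(0,1)$. The set $F\equiv(1-\eta)Q+\eta\mathcal C$ is closed. Let $V$ be a relatively open subset of $F$ containing a point $Q^\circ=(1-\eta)Q+\eta R$. Since $\mathcal C$ is bounded, for all small $t>0$

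$$(1-\eta)Q+(\eta-t)R+t\mathcal C\subseteq V. \tag{A.4}$$

Suppose $Q'\in\mathcal C$ satisfies $P_{Q'}=(1-\delta)P_Q+\delta\bar P$ with $\bar P\in\overline{\mathcal P}$ and $\delta$ small. Set $t\equiv(1-\eta)\delta/(1-\delta)$ and $Q''\equiv(1-\eta+t)Q'+(\eta-t)R$. Then $Q''\in\mathcal C$ and

$$P_{Q''}=(1-\eta)P_Q+(\eta-t)P_R+t\bar P.$$

By (A.2) and (A.4), $Q''\in\widehat V$. Furthermore,

$$\lambda_{Q''}-\lambda_{Q^\circ}=(1-\eta)(\lambda_{Q'}-\lambda_Q)+t(\lambda_{Q'}-\lambda_R).$$

Hence $r(V)\ge(1-\eta)\omega_Q(\delta)-2t\|\ell\|_\infty$. Let $\delta\downarrow0$, take the infimum over $V$, and then let $\eta\downarrow0$. This gives $\rho\ge\lim_{\delta\downarrow0}\omega_Q(\delta)$.

*Upper bound on $\rho$.* Let $B$ be the open ball in $\mathcal C$ with center $Q$ and radius $\delta<1$, and let $Q'\in\widehat B$. Since $B$ is convex, (A.2) gives $Q_j\in B$ with $P_{Q_j}\to P_{Q'}$. Write

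$$q_j=q-a_j+b_j,\qquad a_j\equiv(q-q_j)^+,\qquad b_j\equiv(q_j-q)^+.$$

Then $0\le a_j\le q$ and $\int a_j\,d\mu=\int b_j\,d\mu\le\delta$. The sequence $\{a_j\}$ is uniformly integrable. By the Dunford–Pettis and Mazur theorems, suitable convex combinations of its tails converge in $L^1(\mu)$ to some $a\ge0$. Put $t\equiv\int a\,d\mu\le\delta$.

The same convex combinations of the measures $P_{b_j}$ converge to $P_{Q'}-P_Q+P_a$. They are nonnegative multiples of members of $\mathcal P$, and their masses tend to $t$. The limit therefore equals $t\bar P$ for some $\bar P\in\overline{\mathcal P}$. Let $Q''\in\mathcal C$ have density $(q'+a)/(1+t)$. Then

$$P_{Q''}=\frac{P_Q+t\bar P}{1+t},\qquad |\lambda_{Q''}-\lambda_{Q'}|\le2\delta\|\ell\|_\infty.$$

It follows that $|\lambda_{Q'}-\lambda_Q|\le\omega_Q(\delta)+2\delta\|\ell\|_\infty$, and so

$$r(B)\le\omega_Q(\delta)+3\delta\|\ell\|_\infty.$$

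Given a nonempty closed $F$, apply this bound at some $Q\in F$, take $V=F\cap B$, and let $\delta\downarrow0$. This completes the proof of the formula for $\rho$. Corollary 4.1 then shows that (i) and (ii) are equivalent.

*Equivalence of (ii) and (iii).* Condition (ii) says exactly that $\lambda_{Q_j}\to\lambda_{Q_0}$ along every contamination sequence. Every member of $\mathcal R$ has this property, and the property survives uniform approximation on the sequence. Hence (iii) implies (ii).

Now assume (ii), and take finitely many contamination sequences. Index each by a separate copy of $\mathbf N\cup\{\infty\}$, placing its initial term $Q_0$ at $\infty$. On the resulting countable compact space, $\lambda$ and all members of $\mathcal R$ are continuous. Suppose $\lambda$ is not a uniform limit of members of $\mathcal R$ there. The Hahn–Banach and Riesz theorems then give summable weights $c_i$ with

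$$\sum_ic_iP_{Q_i}=0,\qquad \sum_ic_i\lambda_{Q_i}\ne0.$$

The positive and negative weights have the same total mass. Normalizing them gives two countable mixtures in $\mathcal C$ with the same distribution of $W$ and different means of $\ell$. This contradicts $\omega_Q(0)=0$ for all $Q$. ∎

**Proof of Theorem 4.3.** *(i) implies (ii).* Fix $Q$, and let $\varphi_n$ be the characteristic function of $\kappa_n(W)/n$. Consistency gives $\varphi_n(u)^n\to e^{\mathrm iu\lambda_Q}$ uniformly on compact intervals. Taking continuous logarithms shows that $\varphi_n(u)\to1$. The variables $\xi_{ni}\equiv\kappa_n(W_i)/n$ therefore form a null array.

If the row sums of a null array of independent variables converge in probability to a constant, then $\sum_iE[\xi_{ni}1\{|\xi_{ni}|\le1\}]$ converges to that constant (Kallenberg, 2002, Theorem 5.15). Hence $E_{P_Q}[\kappa_n1\{|\kappa_n|\le n\}]\to\lambda_Q$. The truncated functions are bounded and do not depend on $Q$.

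*(ii) implies (iii).* By linearity, the corresponding functions $\Upsilon(\kappa_j)$ converge to $\ell$ weak\* in $L^\infty(\mu)$. The uniform boundedness theorem gives $C\equiv\sup_j\|\Upsilon(\kappa_j)\|_\infty<\infty$. If $P_Q-P_{Q'}\in\delta\,\overline{(\mathcal P-\mathcal P)}$, then $|E_{P_Q}[\kappa_j]-E_{P_{Q'}}[\kappa_j]|\le2C\delta$ for each $j$. Letting $j\to\infty$ gives $\Omega(\delta)\le2C\delta$.

*(iii) implies (iv).* Suppose $\Omega(\delta)\le C\delta$ for all $\delta>0$. For $h\in L^1(\mu)$, define the seminorm

$$N(h)\equiv\sup\Big\{\int\Upsilon(\kappa)h\,d\mu:\kappa\in\mathcal K,\ \|\Upsilon(\kappa)\|_\infty\le1\Big\}.$$

First let $h\ne0$ have integral zero, so that $h=c(q-q')$ for some $c>0$ and $Q,Q'\in\mathcal C$. For any $\kappa\in\mathcal K$, the supremum $\sigma(\kappa)$ of $\int\kappa\,dM$ over $M\in\mathcal P-\mathcal P$ is the essential oscillation of $\Upsilon(\kappa)$. Subtracting a constant from $\kappa$ shows that $\int\kappa\,dP_h\le N(h)\sigma(\kappa)$. By the Hahn–Banach theorem, $P_h\in t\,\overline{(\mathcal P-\mathcal P)}$ for every $t>N(h)$. Thus $|\int\ell h\,d\mu|\le c\,\Omega(t/c)\le Ct$, and so $|\int\ell h\,d\mu|\le CN(h)$.

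For general $h$, we have $|\int h\,d\mu|\le N(h)$ and $N(h-\int h\,d\mu)\le2N(h)$. Therefore

$$\Big|\int\ell h\,d\mu\Big|\le C'N(h),\qquad C'\equiv2C+\|\ell\|_\infty.$$

No continuous linear functional on $L^1(\mu)$ can then strictly separate $\ell$ from the convex set $\{\Upsilon(\kappa):\|\Upsilon(\kappa)\|_\infty\le C'\}$. Some sequence in this set converges to $\ell$ in $L^1(\mu)$, and a subsequence converges almost surely.

*(iv) implies (i).* Dominated convergence gives $E_{P_Q}[\kappa_j]\to\lambda_Q$ for all $Q\in\mathcal C$. Let $j_n\to\infty$ slowly enough that $\sup|\kappa_{j_n}|\le n^{1/4}$ for large $n$. The variance of the sample average of $\kappa_{j_n}$ then tends to zero, so that average is consistent. ∎

**Proof of Proposition 4.1.** In each model, Assumption 4.1 holds for any $\mu$ that gives positive mass to every type. The distribution $P_Q$ is determined by the take-up rates

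$$p(z)=\sum_{A\ni z}Q(A).$$

In Examples 2.2 and 2.3, for $m>k$, the only type that contains $(k,m)$ is $A_{km}$. Hence $Q(A_{km})=p(k,m)$. Subtracting the contributions of these types from $p$ on $B_k$ gives the probabilities of the singletons. Thus $Q$, and with it $\lambda$, is identified at every $P$.

Let $Q_0$ be the point mass at the empty set, and let $Q_k$ be uniform on the singletons in $B_k$. Their take-up rates are $0$ and $k^{-1}1_{B_k}$, and $\lambda_{Q_k}-\lambda_{Q_0}=1$.

*Part (i).* As $m\to\infty$, the probability of the offer $(k,m)$ tends to zero. The distribution generated by the type $A_{km}$ therefore converges to a distribution $\bar P_k\in\overline{\mathcal P}$ with take-up rate $1_{B_k}$. It follows that

$$P_{Q_k}=(1-1/k)P_{Q_0}+(1/k)\bar P_k.$$

Since $0\le\lambda\le1$, we obtain $\omega_{Q_0}(1/k)=1$ for all $k$. Theorem 4.2 gives $\rho=1$.

*Part (ii).* As $m\to\infty$, the difference between the take-up rates of $A_{k,2m}$ and $A_{k,2m+1}$ converges to $1_{B_k}$ in $L^1(P_Z)$. Hence $P_{Q_k}-P_{Q_0}\in k^{-1}\overline{(\mathcal P-\mathcal P)}$ and $\Omega(1/k)=1$. By Theorem 4.3, no sequence of sample averages is consistent at every $Q$.

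To bound $\omega_Q$, note that every member of $\mathcal P$ satisfies

$$p(k,0)=\sum_{m>k}p(k,m)\quad\text{for all }k. \tag{A.5}$$

Suppose $P_{Q'}=(1-\delta)P_Q+\delta\bar P$ with $\delta>0$ and $\bar P=\lim_jP_{R_j}$, $R_j\in\mathcal C$. By linearity, the take-up rate $\bar p$ of $\bar P$ also satisfies (A.5). Pass to a subsequence along which $R_j(A)$ converges to some $R(A)$ for every type $A$. Then $\bar p(k,m)=R(A_{km})$ for $m>k$, so (A.5) gives

$$\sum_{m>k}R_j(A_{km})\to\bar p(k,0)=\sum_{m>k}R(A_{km}).$$

By Scheffé's lemma, $\sum_{m>k}|R_j(A_{km})-R(A_{km})|\to0$ for each $k$. It follows that $\bar p(z)=\sum_{A\ni z}R(A)$ for every $z$. The total mass of $R$ is at most one, and assigning the remainder to the empty set gives $R\in\mathcal C$ with $P_R=\bar P$.

Identification now yields $Q'=(1-\delta)Q+\delta R$. Hence $\omega_Q(\delta)\le\delta$. Theorem 4.2 and Corollary 4.1 provide a strongly consistent estimator.

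*Part (iii).* The assumptions of NPS hold, with dominating measure $\mu\otimes P_Z$, because $\ell$ is bounded and $\mathcal Q=\mathbf Q$. Let $A$ range over the original types, none of which contains $(1,0)$. Then

$$p(z)-p(1,0)=\sum_{A\ni z}\big(Q(A)-Q(A^c)\big).$$

The argument at the start of the proof recovers $Q(A)-Q(A^c)$ for every nonempty $A$. This identifies $E_Q[\ell]$.

Suppose the true distribution gives mass at least $\epsilon>0$ to both $\emptyset$ and $\mathbf Z$. Let $R$ be any distribution over the enlarged set of types, and let $R^c$ be its image under complementation. Remove mass $\epsilon$ from each of $\emptyset$ and $\mathbf Z$, and add $\epsilon(R+R^c)$. Take-up rates are unchanged, so the result is a $Q\in\Theta_0$ with $Q\ge\epsilon R$. In particular, $dR/dQ\in\mathcal S_Q$.

A sequence satisfying (2) would therefore have $E_R[\Upsilon(\kappa_j)]\to E_R[\ell]$ for every $R$. The functions $f_j\equiv\Upsilon(\kappa_j)$ would converge pointwise to $\ell$. By the uniform boundedness theorem, they would be bounded by a common constant $C$.

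Because $\epsilon\le p\le1-\epsilon$ and $\kappa_j\in L^1(P)$, the numbers $c_j(z)\equiv P_Z(z)(\kappa_j(1,z)-\kappa_j(0,z))$ are summable in $z$. They satisfy $f_j(A)-f_j(\emptyset)=\sum_{z\in A}c_j(z)$. Hence

$$\sum_{z\in B_k}\big(f_j(\{z\})-f_j(\emptyset)\big)=\lim_{m\to\infty}\big(f_j(A_{km})-f_j(\emptyset)\big)\le2C.$$

Letting $j\to\infty$ gives $k\le2C$ for every $k$, which is impossible. ∎
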